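\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\one}{\mathbf{1}}

\title{Universal Two-Stage Support Recovery of Mixtures of Sparse Linear
Classifiers Takes $\tilde\Theta(k^{7/5})$ Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mixture of $l$ sparse linear classifiers, each measurement is answered by the sign of its inner product with a random one of $l$ unknown $k$-sparse vectors. When every vector has a private coordinate, Li and Mazumdar recover all supports, for fixed $l$, with $\tilde O(k^3)$ measurements in one stage and $\tilde O(k^2)$ in two. Both schemes start from a universal matrix, that is, one fixed matrix that serves every input.

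We determine how far these bounds can be improved. The one-stage exponent $3$ is optimal for every $l\ge2$. The optimal two-stage exponent is $7/5$ for every $l\ge 3$, and $4/3$ for $l=2$. More generally, we find the number of second-stage measurements as a function of the size of the first stage, up to factors polynomial in $\log k$ and $\log\log n$, where $n$ is the dimension. The lower bounds allow arbitrary real matrices and a randomized second stage. The matching schemes are deterministic and depend polynomially on $l$, and the optimal exponents can be attained with decoding time polylogarithmic in $n$.
\end{abstract}

\section{Introduction}

One-bit compressed sensing (1bCS) asks for a $k$-sparse vector in $\mathbb{R}^n$, given the signs of its inner products with chosen measurement vectors. A measurement matrix is \emph{universal} if it is fixed once and works for all inputs. Finding the support of a single vector with a universal matrix takes $\tilde\Theta(k^2)$ measurements~\cite{ABK17}. In a mixture of sparse linear classifiers (MLC) there are $l$ unknown vectors, and an unidentified random one answers each measurement~\cite{GMP20,GMP21,Pol21}. The decoder must then also decide which coordinates belong together.

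Li and Mazumdar~\cite{LM26} gave three schemes for this problem. For fixed $l$, they use $\tilde O(k^3)$ measurements in one universal stage, $\tilde O(k^2)$ in two stages of which the first is universal, and $\tilde O(k)$ with a random first stage and about $\log\log k$ further stages. They ask for lower bounds and for the gap between adaptive and non-adaptive schemes. We settle the dependence on $k$ in both universal settings. The first bound cannot be improved. The second can be lowered to $k^{7/5}$ without giving up universality or adding a stage, and for $l\ge3$ it can be lowered no further.

\subsection{Formal problem: Support recovery with a universal first stage}

Let $B=\{\beta_1,\dots,\beta_l\}\subset\mathbb{R}^n$, where $l\geq 2$ and each support $S_i:=\supp(\beta_i)$ has size at most $k$. On a measurement $v\in\mathbb{R}^n$, the oracle draws a fresh uniform $i\in[l]$ and returns $\sign(\langle v,\beta_i\rangle)$, with $\sign(0)=1$. We keep the identifiability assumption of~\cite{GMP20,LM26}.

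\begin{assumption}\label{as:sep}
$S_i\not\subseteq\bigcup_{j\ne i}S_j$ for all $i\in[l]$.
\end{assumption}

\begin{definition}
An \emph{$(m_1,m_2)$-scheme} first measures the rows of a fixed matrix $A\in\mathbb{R}^{m_1\times n}$. From the answers, and possibly its own coins, it chooses one batch of at most $m_2$ further measurements. It \emph{succeeds} if it then outputs the unordered family $\{S_1,\dots,S_l\}$. Its \emph{success probability} is the infimum over all $B$ satisfying Assumption~\ref{as:sep}. The scheme is \emph{deterministic} if it uses no coins, and \emph{non-adaptive} if $m_2=0$.
\end{definition}

\begin{problem}\label{prob}
For which $(m_1,m_2)$ is there a scheme with success probability at least $2/3$?
\end{problem}

Theorems~2.1 and~4.2 of~\cite{LM26} both describe deterministic schemes in this sense.

\subsection{Contributions and techniques}

For fixed $l\ge3$, and for $m_1$ between about $k\log n$ and $k^3\log n$, we show that the least possible $m_2$ is
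\[
\sqrt{\frac{k^3\log n}{m_1}}\left(1+\frac{k^2\log n}{m_1}\right)
\]
up to a factor $\log^{O(1)}(k\log n)$ (Section~\ref{sec:trade}, Theorem~\ref{thm:trade}). The same theorem gives a different curve for $l=2$. The resulting totals for fixed $l$ are as follows, with logarithms omitted (Theorem~\ref{thm:total}).

\begin{center}
\begin{tabular}{lccc}
\toprule
 & Upper bound in \cite{LM26} & Upper bound here & Lower bound here\\
\midrule
One stage, $l\ge2$ & $k^3$ & --- & $k^3$\\
Two stages, $l\ge3$ & $k^2$ & $k^{7/5}$ & $k^{7/5}$\\
Two stages, $l=2$ & $k^2$ & $k^{4/3}$ & $k^{4/3}$\\
\bottomrule
\end{tabular}
\end{center}

We first prove the \emph{lower bound} (Section~\ref{sec:lower}, Theorem~\ref{thm:lower}). Every matrix with $m_1$ rows has two blind spots of different sizes. A few large shared coordinates can hide $s\approx k^2/m_1$ columns entirely. At the same time they can hide all pairs among $g\approx\sqrt{k^3/m_1}$ other columns. We place two private coordinates in the first set and one exceptional coordinate in the second, so that the second stage must search the product of the two sets. Solving $m_1=sg$ gives $k^{7/5}$.

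We then give a \emph{two-stage scheme} showing that these are the only obstacles (Section~\ref{sec:upper}, Theorem~\ref{thm:upper}). Its first stage finds the frequencies of all but $s$ relevant coordinates. It also finds exact linear relations that express the membership pattern of every coordinate through those of $g$ coordinates. These relations are found without identifying any classifier or any private coordinate. The second stage then needs only about $sg$ pairs. For general $l$ the total is $\tilde O(k^{7/5}l^{18/5}+kl^4)$, against $\tilde O(k^2l^4)$ in~\cite{LM26}.

\paragraph{Comparison with earlier work.}
Recovering supports from the frequencies of coordinates and of pairs is due to Gandikota, Mazumdar and Pal~\cite{GMP20}. The two-stage scheme of~\cite{LM26} finds the union of the supports exactly and then measures all pairs inside it. Each of these steps costs $k^2$, so we have to avoid both. Recovering a superset of a support was studied in~\cite{FGM19,MMP22}. The bound $O(k^{3/2}\log(n/k))$ of~\cite{MMP22} for real vectors exceeds our budget. We use instead a closure operation on expanders, of a kind familiar from proof complexity. We take from~\cite{MMP22} the use of polynomial roots against cancellation. One step of our second stage samples subsets at geometrically spaced densities, an idea used for clustering with subset queries by Black, Lee, Mazumdar and Saha~\cite{BLMS24}.

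The closest published lower bound we know is $\Omega(k^2\log n/\log k)$ for a single vector, proved by Acharya, Bhattacharyya and Kamath~\cite{ABK17} through cover-free families. Our hiding lemma combines the own-subset argument for such families~\cite{EFF85,Fur96} with random sampling. Taken separately, its two conclusions correspond to known bounds for list-disjunct matrices (see~\cite[Lemma~2.1]{MMP22}) and for $(2,k)$-cover-free families~\cite{SWZ00}. Abasi and Bshouty~\cite{AB19} also hide part of an instance from a deterministic first round, in their lower bound for learning graphs. What is new here is the instance that multiplies the two blind spots, and the elimination procedure that matches it.

\paragraph{Useful Notations.}
Put $K:=kl$ and $U:=\bigcup_iS_i$. The \emph{type} of a coordinate $j$ is the vector $\tau_j\in\{0,1\}^l$ with $\tau_j(i)=1$ exactly when $j\in S_i$. Its \emph{frequency} is $\langle\tau_j,\tau_j\rangle$, and a \emph{singleton} is a coordinate of frequency one. We write $\one_T$ for the indicator vector of $T$ and $e_j$ for $\one_{\{j\}}$. A set $T$ \emph{isolates} $x$ in $L$ if $T\cap L=\{x\}$. Logarithms are binary, and $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$. All proofs are in the appendices.

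\section{MLC: Lower bound}\label{sec:lower}

The hard vectors have rapidly decreasing entries, and it is convenient to pass to the limit. A \emph{list} is a sequence $\pi=(j_1,\dots,j_r)$ of at most $k$ distinct coordinates, which form its support. It answers $v$ with the sign of the first nonzero number among $v_{j_1},\dots,v_{j_r}$, and with $1$ if there is none. The negated list $-\pi$ answers $v$ as $\pi$ answers $-v$. A set written inside a list is read in increasing order.

\begin{lemma}\label{lem:lists}
A scheme with success probability at least $2/3$ also succeeds with probability at least $2/3$ on every family of $l$ lists, possibly negated, whose supports satisfy Assumption~\ref{as:sep}.
\end{lemma}

The next lemma produces the two blind spots. Its parameter $t$ will be about $\log n/\log m_1$.

\begin{lemma}\label{lem:hide}
Let $A\in\mathbb{R}^{m_1\times n}$, and let $k\ge3$ and $t\ge1$ be integers with $m_1\ge kt$ and $n\ge2km_1^t$. Put
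\[
s:=\left\lfloor\frac{k^2t}{16m_1}\right\rfloor,\qquad
g:=\left\lfloor\frac1{16}\sqrt{\frac{k^3t}{m_1}}\right\rfloor .
\]
There are disjoint sets $C,H,G\subseteq[n]$ with $|H|=s$, $|G|=g$ and $|C\cup H\cup G|<k$ such that every row of $A$ that vanishes on $C$ also vanishes on $H$ and has at most one nonzero entry in $G$.
\end{lemma}

Consider lists that begin with $C$ and continue inside $H\cup G$. The first stage learns nothing about them beyond the frequencies of the elements of $G$. We take two lists that share nearly all of $H\cup G$. Their private coordinates $a,a'$ lie in $H$. Exactly one $x\in G$ belongs to just one of the two, and a third list also contains $x$, so that its frequency does not give it away. The scheme has to decide whether $x$ goes with $a$ or with $a'$.

\begin{example}
Let $H=\{1,2,3\}$, $G=\{4,5,6\}$ and $(a,a',x)=(1,2,4)$, with $6$ reserved as the private coordinate of the third list. Compare
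\[
\{(C,3,5,1,4),\ (C,3,5,2),\ (C,4,6)\}
\quad\text{and}\quad
\{(C,3,5,1),\ (C,3,5,2,4),\ (C,4,6)\}.
\]
A measurement can separate them only if its support meets $C\cup\{1,\dots,5\}$ in exactly $\{1,4\}$ or $\{2,4\}$. Pooling does not help, since touching $3$ or $5$ masks the difference. A scheme that does not know $(a,a',x)$ must therefore try a constant fraction of the pairs in $H\times G$.
\end{example}

With only two lists the frequency of $x$ cannot be disguised, so $x$ must be hidden in $H$ too. This is why $l=2$ is different. When $l$ is large, the remaining lists serve as noise.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $t\ge1$ be an integer with $n\ge2km_1^t+l$ and $kt\le m_1\le2^{-12}k^3t$. Every $(m_1,m_2)$-scheme with success probability at least $2/3$ satisfies
\[
m_2\ge c\,l^2\sqrt{\frac{k^3t}{m_1}}\left(1+\frac{k^2t}{m_1}\right)\ \text{ if }l\ge3,
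\qquad
m_2\ge c\left(\sqrt{\frac{k^3t}{m_1}}+\Big(\frac{k^2t}{m_1}\Big)^2\right)\ \text{ if }l=2.
\]
\end{theorem}

\section{MLC: Two-stage scheme}\label{sec:upper}

As in~\cite{GMP20,LM26}, we turn signs into counts by repetition. For $u,w\in\mathbb{R}^n$ let
\[
N(u,w):=\big|\{i:\langle u,\beta_i\rangle\ne0\text{ or }\langle w,\beta_i\rangle\ne0\}\big|,
\qquad N(u):=N(u,0).
\]
To \emph{probe} $(u,w)$ is to measure the $2R$ vectors $\pm(u+rw)$, $r\in[R]$, and return the integer nearest to $l/R$ times the number of answers $-1$. To probe $u$ is to probe $(u,0)$.

\begin{lemma}\label{lem:probe}
If $R\ge4l$, a probe returns $N(u,w)$ with probability at least $1-2e^{-R/(16l^2)}$.
\end{lemma}

The first stage has three parts, all measured at once. The first part finds a small superset of $U$. Call a bipartite graph with left side $[n]$ and left degree $d$ an \emph{expander} if every $X\subseteq[n]$ with $|X|\le2K$ has a neighbourhood $\Gamma(X)$ of size at least $\frac78d|X|$. We identify each right vertex with its set $T\subseteq[n]$ of neighbours.

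\begin{lemma}\label{lem:superset}
There is an expander with $O(K\log n)$ right vertices. For any expander, let $Y$ be the set of right vertices $T$ with $N(\one_T)>0$. Start from $L=\varnothing$, and while some $j\notin L$ has at least $d/2$ neighbours in $Y\cup\Gamma(L)$, add it to $L$. Then $|U\cup L|<2K$ throughout, and $U\subseteq L$ at the end.
\end{lemma}

Knowing $L$, the decoder can see which of the other probed sets isolate a coordinate in $L$. If $T$ isolates $x$ and $T'$ isolates $y$, no cancellation is possible, and
\begin{equation}\label{eq:gram}
\langle\tau_x,\tau_x\rangle=N(\one_T),\qquad
\langle\tau_x,\tau_y\rangle=N(\one_T)+N(\one_{T'})-N(\one_T,\one_{T'}).
\end{equation}
The following design supplies enough isolating sets.

\begin{definition}
An \emph{$(r,g)$-design} is a collection of \emph{blocks}, each a family of subsets of $[n]$, with this property: whenever $G\subseteq L\subseteq[n]$, $|L|\le2K$ and $|G|\ge g$, the sets of some one block isolate at least $r$ distinct elements of $G$ in $L$.
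\end{definition}

\begin{lemma}\label{lem:design}
If $r\ge1$ and $\max\{1,2r-2\}\le g\le2K$, there is an $(r,g)$-design with $O(K\log n/r)$ blocks of $O(rK/g)$ sets each.
\end{lemma}

The second part probes every set of a $(1,s)$-design. This gives all frequencies in $L$ outside a known set $H$ of size less than $s$. The third part probes all pairs within each block of an $(l+1,g)$-design. Among any $g$ elements of $L$, we then know the Gram matrix of the types of some $l+1$. These types lie in $\mathbb{R}^l$, so the Gram matrix has a nonzero kernel vector $(c_x)$, and then $\|\sum_xc_x\tau_x\|^2=0$. We can therefore eliminate one coordinate, and repeat until a set $G$ of fewer than $g$ remains. Each support $S_i$ is then determined by its \emph{trace} $S_i\cap G$.

\begin{example}
Let $l=3$, and let a block isolate coordinates $1,2,3,4$ of types $(1,1,0)$, $(0,0,1)$, $(0,1,1)$, $(1,0,0)$. The decoder sees only the Gram matrix
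\[
\begin{bmatrix}2&0&1&1\\0&1&1&0\\1&1&2&0\\1&0&0&1\end{bmatrix},
\]
whose kernel contains $(1,1,-1,-1)$. It records $\tau_4=\tau_1+\tau_2-\tau_3$ and eliminates coordinate $4$.
\end{example}

The second stage finds the traces. If $\beta_i$ has a singleton in $H$, the pairs in $H\times G$ reveal its trace. Otherwise it has one in the set $W$ of singletons already recognized. This set may be too large to pair with $G$, but its elements can be pooled, because a singleton of one vector never masks another vector. The sets $P_i:=W\cap S_i$ partition $W$. Say that a nested pair $T\subseteq T'\subseteq W$ \emph{selects} $i$ if $P_i$ is the only part that meets $T'$ and misses $T$. Such a pair can stand in for a singleton of $\beta_i$.

\begin{lemma}\label{lem:select}
Let $|W|\le K$ and $0<\eta<1/2$. There are families $\mathcal{F}_1,\dots,\mathcal{F}_\Lambda$, each of $f=O(l\log(2k)\log(l/\eta))$ nested pairs, where $\Lambda=O(K\eta^{-2}\log l)$ is a power of two, with the following property. For every partition of $W$ into $l$ possibly empty parts of size at most $k$, all but $2\eta\Lambda$ of the families contain a selecting pair for every nonempty part.
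\end{lemma}

For $T=\{j_1<\dots<j_p\}$ put $u_T:=\sum_{r=1}^p z^re_{j_r}$. A random integer $z$ makes cancellation unlikely. Choosing $z$ and one of the families takes only a few random bits, which we extract from the oracle's own answers. The scheme therefore needs no coins. It is given in Algorithm~\ref{alg}, where $c_0$ is a large absolute constant.

\begin{algorithm}[t]
\caption{Deterministic two-stage scheme under Assumption~\ref{as:sep}}\label{alg}
\begin{algorithmic}[1]
\Require $n,k,l,s,g,\lambda$. Put $\eta:=1/(5\lambda)$ and $R:=\lceil c_0l^2\log(K\lambda\log n)\rceil$. Let $Z$ be the least power of two with $Z\ge2flK/\eta$.
\Statex \textbf{First stage}
\State Probe $\one_T$ for every right vertex $T$ of an expander.
\State\label{ln:single} For every set $T$ of a $(1,s)$-design, probe $\one_T$, and measure $2R$ spare copies of the pair $\one_T,-\one_T$.
\State\label{ln:block} For all sets $T,T'$ in a common block of an $(l+1,g)$-design, probe $\one_T$ and $(\one_T,\one_{T'})$.
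\State Compute $L$ by Lemma~\ref{lem:superset}. Let $H$ consist of the elements of $L$ isolated by no set of line~\ref{ln:single}. Let $W$ consist of the singletons in $L\setminus H$. Set $G:=L$.
\While{a block of line~\ref{ln:block} isolates $l+1$ distinct elements of $G$ in $L$}
\State Find a nontrivial relation $\sum_xc_x\tau_x=0$ among them from~\eqref{eq:gram}, and record it.
\State Delete from $G$ one $x$ with $c_x\ne0$.
\EndWhile
\Statex \textbf{Second stage}
\State Probe $e_h$, $e_x$ and $(e_h,e_x)$ for all $h\in H$ and $x\in G$.
\If{$W\ne\varnothing$}
\State\label{ln:seed} From the spare answers, extract a uniform $z\in[Z]$ and a uniform family $\mathcal{F}$ of Lemma~\ref{lem:select}.
\State Probe $u_T$ and $(u_T,e_x)$ for all $x\in G$ and all sets $T$ occurring in $\mathcal{F}$.
\EndIf
\Statex \textbf{Decoding}
\State\label{ln:tr1} For each $h\in H$ with $N(e_h)=1$, form $\{x\in G:N(e_h,e_x)=N(e_x)\}$.
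\State\label{ln:tr2} For each $(T,T')\in\mathcal{F}$ with $N(u_{T'})=N(u_T)+1$, form $\{x\in G:N(u_{T'},e_x)=N(u_T,e_x)\}$.
\State Extend each set formed to a subset of $L$, using the recorded relations in reverse order.
\State \Return the distinct sets obtained.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\lambda\ge3$, and let $1\le s\le2K$ and $2l\le g\le2K$ be integers. Algorithm~\ref{alg} is a deterministic scheme with success probability at least $1-1/\lambda$ and
\[
m_1=O\!\left(R\log n\,\Big(\frac{K^2}{s}+\frac{lK^3}{g^2}\Big)\right),\qquad
m_2=O\big(Rg(s+f)\big),
\]
where $R=O(l^2\log(kl\lambda\log n))$ and $f=O(l\log(2k)\log(l\lambda))$. For $l=2$, a simpler second stage has $m_2=O(R(s^2+g))$. At the price of $RK^{4/3}\log^{O(1)}n$ more first-stage measurements, decoding takes time polynomial in $k$, $l$, $\log n$ and $\log\lambda$, given table access to the fixed designs and families.
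\end{theorem}

\section{MLC: Optimal trade-off}\label{sec:trade}

Balancing the two stages in Theorems~\ref{thm:lower} and~\ref{thm:upper} gives the total cost.

\begin{theorem}\label{thm:total}
\begin{enumerate}
\item[(a)] Let $k$ be sufficiently large, $n\ge k^5$ and $2\le l\le k^2$, and put $\vartheta:=\log n/\log(k\log n)$. Consider a scheme with success probability at least $2/3$. If it is non-adaptive, then $m_1=\Omega(k^3\vartheta)$. In any case,
\[
m_1+m_2=\begin{cases}
\Omega\big(k^{7/5}l^{4/5}\vartheta^{3/5}+k\log n\big),&l\ge3,\\
\Omega\big(k^{4/3}\vartheta^{2/3}+k\log n\big),&l=2.
\end{cases}
\]
\item[(b)] For all $n,k,l$ and $\lambda\ge3$ there is a deterministic scheme with success probability at least $1-1/\lambda$ and
\[
m_1+m_2=\begin{cases}
O\big(R\,(k^{7/5}l^{8/5}\log^{3/5}n+kl^2\log n+klf)\big),&l\ge3,\\
O\big(R\,(k^{4/3}\log^{2/3}n+k\log n)\big),&l=2.
\end{cases}
\]
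\end{enumerate}
\end{theorem}

The fractional exponents need both restrictions, a fixed first matrix and only two stages. With a third stage, one can probe $e_j$ for each $j\in L$, with spare copies, in place of line~\ref{ln:single}. With a random first matrix, $O(K\log(K\lambda))$ random sets of density $1/(4K)$ isolate every element of $L$ with probability $1-\eta$. In both cases $H=\varnothing$, so we may skip line~\ref{ln:block}, keep $G=L$, and finish with $\tilde O(kl^4)$ measurements for constant $\lambda$.

Finally, the two bounds also agree when the stages are unbalanced. This answers Problem~\ref{prob} for fixed $l$.

\begin{theorem}\label{thm:trade}
Fix $l\ge2$. Let $k$ be sufficiently large, $n\ge k^5$, and
\[
k\log n\cdot\log^2(k\log n)\le m_1\le\frac{k^3\log n}{\log^2(k\log n)}.
\]
Up to a factor $\log^{O(1)}(k\log n)$, the least $m_2$ for which some $(m_1,m_2)$-scheme has success probability at least $2/3$ is
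\[
\sqrt{\frac{k^3\log n}{m_1}}\left(1+\frac{k^2\log n}{m_1}\right)\ \text{ if }l\ge3,
\qquad
\sqrt{\frac{k^3\log n}{m_1}}+\left(\frac{k^2\log n}{m_1}\right)^2\ \text{ if }l=2.
\]
\end{theorem}

\section{Future work}

Our bounds do not match in $l$: the coefficient of $k^{7/5}$ is $l^{4/5}$ in the lower bound and $l^{18/5}$ in the upper bound. The hard vectors have entries of very different magnitudes, which the model of~\cite{LM26} permits, and we do not know the exponents when these ratios are bounded. The designs of Lemmas~\ref{lem:design} and~\ref{lem:select} come from the probabilistic method, and explicit ones would be useful.

\section{Appendices}

\subsection{Proof of Lemma~\ref{lem:lists}}
\begin{proof}
Replace each list $\pm(j_1,\dots,j_p)$ by the vector $\pm\sum_r\varepsilon^re_{j_r}$, which has the same support. For any fixed $v$, the vector and the list give the same answer for all small $\varepsilon>0$. Run the scheme on the lists and on the vectors, with the same coins and the same oracle indices. In each outcome, the run on the lists makes finitely many measurements, so the two runs coincide for all small $\varepsilon$. By bounded convergence, the probability that they coincide tends to $1$ along $\varepsilon=1/2,1/3,\dots$. The run on the vectors succeeds with probability at least $2/3$ for every $\varepsilon$, and the claim follows.
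\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide}}
\begin{proof}
Put $\rho:=kt/m_1\le1$. Then $s=\lfloor\rho k/16\rfloor$ and $g=\lfloor\sqrt\rho\,k/16\rfloor$, so $s\le g\le k/16$.

Say that a column \emph{covers} a set of rows if it is nonzero in all of them. Call a nonempty set of at most $t$ rows \emph{rare} if at most $k$ columns cover it. There are at most $m_1^t$ rare sets, so at most $km_1^t$ columns cover some rare set. As $n\ge2km_1^t$, we can fix a set $P$ of $p:=\lceil k/2\rceil$ columns that cover no rare set.

Partition $P$ uniformly at random into $C_0,H,G$ with $|H|=s$ and $|G|=g$. Call a row \emph{bad} if it vanishes on $C_0$ and has a nonzero entry in $H$ or at least two in $G$. A row that vanishes on $P$ is never bad. A row with exactly one nonzero entry in $P$ is bad with probability $s/p\le\rho/8$. A row with at least two can be bad only if two prescribed ones both fall in $H\cup G$. This has probability at most $((s+g)/p)^2\le\rho/16$. Hence some partition has at most $\rho m_1/8=kt/8$ bad rows. Fix it.

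Assign each bad row to a column of $H\cup G$ in which it is nonzero. Split the rows assigned to each column into as few groups of size at most $t$ as possible. This makes at most $k/8+s+g\le k/4$ groups. Each group is covered by a column of $P$, so it is not rare, and some column outside $H\cup G$ also covers it. Let $C$ consist of $C_0$ and one such column for each group.

A row that vanishes on $C$ vanishes on $C_0$ and is not bad, which is the required property. Also $|C\cup H\cup G|\le\lceil k/2\rceil+k/4<k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
The hypotheses force $k\ge64$. Apply Lemma~\ref{lem:hide} to the first-stage matrix $A$. The upper bound on $m_1$ gives $g\ge4$. By Lemma~\ref{lem:lists} we may use lists as inputs. Let $\omega$ denote all the coins of the scheme together with its first-stage answers. The second-stage measurements are a function of $\omega$. We use two facts.

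\medskip
\emph{Fact 1.} Take a fixed number of lists that begin with $C$ and continue inside $H\cup G$. The number of them that answer $-1$ to a given row $v$ of $A$ depends only on how many of them contain each element of $G$.

Indeed, if $v$ does not vanish on $C$, all the answers are decided on $C$. Otherwise $v$ has at most one nonzero entry in $H\cup G$, at some $y\in G$. A list then answers $-1$ exactly when this entry exists, $v_y<0$, and the list contains $y$.

\medskip
\emph{Fact 2.} Let $D$ be a list and let $a,a',x$ be distinct coordinates outside it. Call $v$ \emph{informative} if it vanishes on $D$, $v_x\ne0$, and exactly one of $v_a,v_{a'}$ is nonzero. Consider the two pairs of lists
\begin{equation}\label{eq:twins}
\{(D,a,x),\ (D,a')\}\qquad\text{and}\qquad\{(D,a),\ (D,a',x)\}.
\end{equation}
Their numbers of answers $-1$ to $v$ differ by at most one, and are equal unless $v$ is informative.

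Indeed, $x$ affects no answer if $v$ is nonzero somewhere on $D$, if $v_x=0$, or if $v_a$ and $v_{a'}$ are both nonzero. If $v$ vanishes on $D\cup\{a,a'\}$, both pairs give the answers $\sign(v_x)$ and $1$. If $v$ is informative with, say, $v_a\ne0$, the list containing $a$ gives the same answer in both pairs.

\medskip
\emph{The case $l\ge3$.}
Pick distinct $z_1,z_2,z_3\in G$ and put $G':=G\setminus\{z_1,z_2,z_3\}$. Put $H':=H$ if $s\ge2$, and $H':=\{z_1,z_2\}$ otherwise. Pick distinct $z_4,\dots,z_l$ outside $C\cup H\cup G$. A \emph{triple} is a choice of distinct $a,a'\in H'$ and of $x\in G'$. For each triple let
\[
D:=\big(C,\ H'\setminus\{a,a'\},\ G'\setminus\{x\}\big).
\]
Form two instances by adding to each pair in~\eqref{eq:twins} the lists
\[
(C,x,z_3)\qquad\text{and}\qquad(-1)^i\,(G',z_i)\quad(4\le i\le l).
\]
All lists have length at most $k$, and $a,a',z_3,\dots,z_l$ are private coordinates. The two instances have different families of supports.

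Among the first three lists, each element of $G'$ occurs exactly twice and $z_3$ occurs once. Each of $z_1,z_2$ occurs once if $s<2$, and not at all otherwise. The remaining lists do not depend on the triple. By Fact~1, $\omega$ has one and the same law for both instances of every triple.

Fix a triple, and let $I=I(\omega)$ be the number of informative second-stage measurements. Given $\omega$, the second-stage answers are independent. Let $\Delta(\omega)$ be the total variation distance between their laws under the two instances. We claim that
\begin{equation}\label{eq:tv}
\Delta(\omega)\le4\sqrt{I}/l.
\end{equation}
For $l\le4$ this holds because $\Delta=0$ when $I=0$, by Fact~2, and $\Delta\le1$ always. Let $l\ge5$. An informative measurement is nonzero on $G'$. So among the last $l-3$ lists, at least $\lfloor(l-3)/2\rfloor\ge l/6$ give each of the two answers. The probabilities $p,p'$ of the answer $-1$ under the two instances thus lie in $[1/6,5/6]$, and $|p-p'|\le1/l$. The Kullback--Leibler divergence of this answer, in nats, is at most $(p-p')^2/(p'(1-p'))\le8/l^2$. The other measurements contribute nothing. Pinsker's inequality gives $\Delta\le2\sqrt I/l$, which proves~\eqref{eq:tv}.

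The scheme is correct on each instance with probability at least $2/3$, and the correct outputs differ. Hence $\mathbb{E}\Delta\ge1/3$. By~\eqref{eq:tv} and Jensen's inequality, $\mathbb{E}I\ge l^2/144$.

Now sum over the $|G'||H'|(|H'|-1)$ triples. An informative vector has exactly one nonzero entry in $G'$, which is at $x$, and exactly one in $H'$, which is at $a$ or $a'$. So each vector is informative for at most $2(|H'|-1)$ triples. As the law of $\omega$ does not depend on the triple,
\[
m_2\ge\frac{l^2|G'||H'|}{288}=\frac{l^2(g-3)\max\{s,2\}}{288}.
\]
Since $g\ge4$, this is the claimed bound.

\medskip
\emph{The case $l=2$.}
Suppose first that $s\ge3$. For distinct $a,a',x\in H$, use the two instances~\eqref{eq:twins} with $D:=(C,H\setminus\{a,a',x\})$. By Fact~1, $\omega$ again has a common law. By Fact~2, $\mathbb{E}I\ge\mathbb{E}\Delta\ge1/3$. An informative vector has exactly two nonzero entries in $H$, so it is informative for at most $4(s-2)$ of the $s(s-1)(s-2)$ choices. Hence $m_2\ge s(s-1)/12$.

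Next, for any $s$, consider the $2^{g-1}-1$ instances $\{(C,X),(C,G\setminus X)\}$ with $\varnothing\ne X\subsetneq G$. They satisfy Assumption~\ref{as:sep} and have distinct families of supports. By Fact~1 they give $\omega$ a common law. For each $\omega$ the scheme has at most $2^{m_2}$ possible outputs. Summing the success probabilities gives $2^{m_2}\ge\frac23(2^{g-1}-1)>2^{g-2}$, so $m_2\ge g-1$. Together, the two bounds prove the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:probe}}
\begin{proof}
Let $X$ be the number of answers $-1$. Then
\[
l\,\mathbb{E}X=\sum_{i=1}^l\big|\{r\in[R]:\langle u,\beta_i\rangle+r\langle w,\beta_i\rangle\ne0\}\big|.
\]
The $i$-th term is $R$ or $R-1$ if $i$ is counted by $N(u,w)$, and is $0$ otherwise. So $l\,\mathbb{E}X/R$ is within $l/R\le1/4$ of $N(u,w)$. By Hoeffding's inequality for $2R$ independent answers, $|X-\mathbb{E}X|\ge R/(4l)$ has probability at most $2e^{-R/(16l^2)}$.
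\end{proof}

\subsection{Proof of Lemma~\ref{lem:superset}}
\begin{proof}
\emph{Existence.} This is the standard argument. Let $d=\lceil\log(4n)\rceil$. Take $d$ disjoint groups of $2^{17}K$ right vertices, and give each $j$ an independent uniform neighbour in each group. For a set $X$ of size $x\le2K$, expose its $dx$ edges in turn. Each repeats an earlier endpoint with conditional probability at most $2^{-16}$. So at least $dx/8$ repeats occur with probability at most $2^{dx}2^{-2dx}\le(4n)^{-x}$. The sum over all nonempty $X$ is at most $1/3$.

\emph{Size.} We have $Y\subseteq\Gamma(U)$. So adding to $L$ an element outside $U$ enlarges $\Gamma(U\cup L)$ by at most $d/2$. If $|U\cup L|$ ever reached $2K$, we would have
\[
\tfrac74dK\le|\Gamma(U\cup L)|\le d|U|+\tfrac d2(2K-|U|)\le\tfrac32dK,
\]
a contradiction.

\emph{Containment.} Suppose that $X:=U\setminus L$ is nonempty at the end. Expansion implies that at least $\frac34d|X|$ right vertices have exactly one neighbour in $X$. So some $x\in X$ is the only neighbour in $X$ of at least $\frac34d$ right vertices. Let $T$ be one of them. Either $T\in\Gamma(L)$, or $T\cap U=\{x\}$. In the second case $N(\one_T)$ is the frequency of $x$, so $T\in Y$. Thus $x$ could still be added, a contradiction.
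\end{proof}

\subsection{Proof of Lemma~\ref{lem:design}}
\begin{proof}
Put $\rho:=g/(16K)$. Let each block consist of $b:=\lceil8r/\rho\rceil$ independent random sets, each containing every coordinate independently with probability $1/(4K)$. Fix $G\subseteq L$ as in the definition. A random set isolates a given element of $L$ with probability at least $\frac1{4K}(1-\frac1{4K})^{2K}\ge\frac1{8K}$.

While a block has isolated fewer than $r$ elements of $G$, at least $g-r+1\ge g/2$ remain. Its next set therefore isolates a new one with probability at least $\rho$. By the Chernoff bound, the block fails with probability at most $\Pr[\mathrm{Bin}(b,\rho)<r]\le e^{-b\rho/8}\le e^{-r}$.

There are at most $(2n+1)^{2K}$ pairs $(L,G)$. So $\lceil2K\ln(2n+1)/r\rceil+1$ independent blocks form a design with positive probability. As $r\le K+1$, this number is $O(K\log n/r)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:select}}
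\begin{proof}
Given $\theta>0$, draw a nested pair as follows. Give each $j\in W$ an independent exponential variable $\xi_j$ of mean one, and let
\[
T:=\{j:\xi_j\le\theta\},\qquad T':=\{j:\xi_j\le(1+1/l)\theta\}.
\]
Fix a partition and put $\zeta_i:=\theta|P_i|$. The events ``$P_i$ meets $T'$ and misses $T$'' are independent, and the $i$-th has probability
\[
e^{-\zeta_i}(1-e^{-\zeta_i/l})\le\zeta_ie^{-\zeta_i}/l\le1/(el).
\]
If $\zeta_i\in[1/2,1]$, this probability is at least $\zeta_ie^{-\zeta_i}/(2l)\ge0.15/l$. The pair then selects $i$ with probability at least $0.15(1-1/e)/l\ge1/(11l)$.

Let a random family contain $\lceil11l\ln(l/\eta)\rceil$ independent pairs for each $\theta\in\{1,\frac12,\dots,2^{-\lceil\log k\rceil}\}$. Every nonempty part has $\zeta_i\in[1/2,1]$ for one of these values. So the family fails on the fixed partition with probability at most $\eta$.

Following Newman~\cite{New91}, draw $\Lambda$ independent families. By Hoeffding's inequality, more than $2\eta\Lambda$ of them fail on a given partition with probability at most $e^{-2\eta^2\Lambda}$. There are at most $l^K$ partitions, so the least power of two exceeding $K\ln l/(2\eta^2)$ is a valid choice of $\Lambda$.
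\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We let the algorithm abort if $|L|$ reaches $2K$, if a required kernel vector does not exist, or if line~\ref{ln:seed} runs out of bits. When $|L|<2K$, the design properties give $|H|<s$, and $|G|<g$ after the loop.

\medskip
\emph{Number of measurements.}
By Lemmas~\ref{lem:superset} and~\ref{lem:design}, the three parts of the first stage make
\[
O(K\log n),\qquad O\Big(\frac{K^2\log n}{s}\Big),\qquad
O\Big(\frac{K\log n}{l}\cdot\Big(\frac{lK}{g}\Big)^2\Big)
\]
probes. The first number is dominated by the second, because $s\le2K$. The second stage makes $O(g(s+f))$ probes. Each probe costs $O(R)$ measurements, including any spare copies. This gives the stated $m_1$ and $m_2$.

\medskip
\emph{Correctness.}
The number of probes is polynomial in $K\lambda\log n$. For large $c_0$, Lemma~\ref{lem:probe} and a union bound show that some probe is wrong with probability at most $\eta$. Suppose the first-stage probes are right. Then $U\subseteq L$ and $|L|<2K$. By~\eqref{eq:gram}, $W$ is the set of singletons in $L\setminus H$, and every recorded relation is true.

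If $W\ne\varnothing$, take the first set $T$ of line~\ref{ln:single} that isolates an element of $W$. Exactly one $\beta_i$ has a nonzero inner product with $\one_T$. So each spare pair $\one_T,-\one_T$ contains an answer $-1$ with probability exactly $1/l$, independently of the other pairs and of the first-stage probes. Split these $2R$ biased bits into $R$ couples, and keep the first bit of each unequal couple~\cite{vN51}. Given their number, the kept bits are independent and uniform. A couple is unequal with probability $\frac2l(1-\frac1l)\ge\frac1l$. We need $\log(\Lambda Z)=O(\log(K\lambda))$ bits. For large $c_0$, the Chernoff bound shows that we run out with probability at most $\eta$.

Given enough bits, Lemma~\ref{lem:select} shows that $\mathcal{F}$ lacks a selecting pair for some nonempty $P_i$ with probability at most $2\eta$. If $T\subseteq W$ meets $S_i$, then $\langle u_T,\beta_i\rangle$ is a nonzero polynomial in $z$ of degree at most $K$. The sets of $\mathcal{F}$ give at most $2fl$ such polynomials. So $z$ is a root of one of them with probability at most $2flK/Z\le\eta$.

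The failure probabilities above sum to $5\eta=1/\lambda$. Assume that no failure occurs. For each set $T$ of $\mathcal{F}$, the number $N(u_T)$ then counts the supports that meet $T$, and $N(u_T,e_x)$ counts those that meet $T\cup\{x\}$.

If $h\in H$ has $N(e_h)=1$, it is a singleton of some $\beta_i$. Then $N(e_h,e_x)=N(e_x)$ exactly when $x\in S_i$. If $N(u_{T'})=N(u_T)+1$, the pair $(T,T')$ selects some $i$. Then $N(u_{T'},e_x)=N(u_T,e_x)$ exactly when $x\in S_i$. So every set formed in lines~\ref{ln:tr1} and~\ref{ln:tr2} is a trace $S_i\cap G$. Conversely, by Assumption~\ref{as:sep} each $\beta_i$ has a singleton, and it lies in $H$ or in $W$. So every trace is formed.

A recorded relation expresses the deleted $\tau_x(i)$ through the values $\tau_y(i)$ of coordinates $y$ that were still present. Applying the relations in reverse order therefore recovers $S_i$ from $S_i\cap G$. The supports are distinct, so the output is $\{S_1,\dots,S_l\}$.

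\medskip
\emph{The case $l=2$.}
If $h$ is a singleton of $\beta_i$, then $\tau_x(i)=\langle\tau_h,\tau_x\rangle$, and the frequency of $x$ gives the other entry of $\tau_x$. If $W\ne\varnothing$, pick $h\in W$ and probe $e_x$ and $(e_h,e_x)$ for all $x\in G$. These $O(g)$ probes give both traces. If $W=\varnothing$, each element of $L\setminus H$ has a known frequency, $0$ or $2$, and so a known type. In this case $H$ contains a singleton, and probing all elements and pairs in $H$ gives the remaining types. This takes $O(s^2)$ probes.

\medskip
\emph{Decoding complexity.}
Once $L$ is known, the decoder inspects only the columns in $L$ and solves small integer linear systems. It remains to find the elements $j$ of Lemma~\ref{lem:superset} without scanning $[n]$. For this we change the expander to that of~\cite{GUV09}, and use their interpolation argument as the search procedure.

Let $E$ be irreducible of degree $\nu$ over $\mathbb{F}_q$. For a polynomial $\phi$ of degree less than $\nu$, put $\phi_i:=\phi^{h^i}\bmod E$. Join $\phi$ to $(y,\phi_0(y),\dots,\phi_{\mu-1}(y))$ for every $y\in\mathbb{F}_q$. By \cite[Theorem~3.3]{GUV09}, every set $X$ of at most $h^\mu$ polynomials has at least $(q-(\nu-1)(h-1)\mu)|X|$ neighbours.

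Take $\nu:=\lceil\log(2n)\rceil$, $\kappa:=\lceil\log(9K)\rceil$ and $h:=(16\nu\kappa)^3$. Let $\mu\le\kappa$ be least with $h^\mu\ge9K$, and let $q$ be the power of two in $[8\nu\kappa h,16\nu\kappa h)$. Identify $j\in[n]$ with the polynomial whose coefficients are its binary digits. As $\nu h\mu\le q/8$, this is an expander with $d=q$. As $q\le h^{4/3}$, the number of right vertices is
\[
q^{\mu+1}\le q^2(9K)^{4/3}=K^{4/3}\log^{O(1)}n.
\]

At every step the set $V:=Y\cup\Gamma(L)\subseteq\Gamma(U\cup L)$ has size at most $2Kq<(q/4)h^\mu$. Linear algebra therefore gives a nonzero polynomial $Q(y,y_0,\dots,y_{\mu-1})$ that vanishes on $V$, with degree less than $q/4$ in $y$ and less than $h$ in each $y_i$. Since $E$ has no root in $\mathbb{F}_q$, we may divide out powers of $E(y)$ and assume that it does not divide $Q$.

Suppose $\phi$ has at least $q/2$ neighbours in $V$. Then $Q(y,\phi_0(y),\dots,\phi_{\mu-1}(y))$ has at least $q/2$ roots and degree less than $q/4+\nu h\mu<q/2$, so it is zero. Hence, in the field $\mathbb{F}_q[y]/(E)$, the element $\phi$ is a root of
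\[
Q^*(w):=Q\big(y,w,w^h,\dots,w^{h^{\mu-1}}\big)\bmod E.
\]
This polynomial is nonzero, because distinct monomials in the $y_i$ become distinct powers of $w$. Its degree is less than $h^\mu\le9Kh$. In characteristic two its roots can be found in deterministic polynomial time~\cite{Ber70}, and each can then be tested directly. The search is repeated at most $2K$ times.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:total}}
\begin{proof}
(a) Put $m:=m_1+m_2$ and $M:=k^3\log n$. Let $t$ be the largest integer with $2kM^t+l\le n$. For large $k$, the conditions $n\ge k^5$ and $l\le k^2$ give $t\ge1$. By maximality $M^{t+2}>n$, so $t=\Theta(\vartheta)$.

Consider the inputs with $\beta_i=e_i$ for $i<l$ and $\beta_l=\one_X$, where $X$ is any set of $k$ other coordinates. For fixed coins there are at most $2^m$ outputs. Hence
\[
2^m\ge\frac23\binom{n-l+1}{k}\ge\frac23\Big(\frac{n-l}{k}\Big)^k\ge\frac23(2M^t)^k .
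\]
This gives $m=\Omega(k\log n)$ and $m\ge kt$.

If $m>2^{-12}k^3t$, all the claims hold, since $l^{4/5}\le k^{8/5}$. Otherwise $m\le M$. Pad the first stage to $m$ rows and apply Theorem~\ref{thm:lower}. It gives $m_2>0$, so the scheme is adaptive. As $m\ge m_2$, it also gives $m^{5/2}\ge cl^2k^{7/2}t^{3/2}$ for $l\ge3$, and $m^3\ge ck^4t^2$ for $l=2$.

(b) For $l\ge3$, apply Theorem~\ref{thm:upper} with
\[
s=\min\big\{2K,\ \lceil(K^3l^{-1}\log^2n)^{1/5}\rceil\big\},\qquad
g=\min\big\{2K,\ 2\lceil(K^4l^2\log n)^{1/5}\rceil\big\}.
\]
Each of $K^2\log n/s$, $lK^3\log n/g^2$ and $sg$ is $O(K^{7/5}l^{1/5}\log^{3/5}n+lK\log n)$, and $gf\le2Kf$. For $l=2$, take $g=2K$ and $s=\min\{2K,\lceil(k^2\log n)^{1/3}\rceil\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trade}}
\begin{proof}
Take $M$ and $t=\Theta(\log n/\log(k\log n))$ as in the previous proof. For large $k$, the assumed range gives $kt\le m_1\le2^{-12}k^3t$ and $m_1\le M$. So Theorem~\ref{thm:lower} applies and yields the lower bounds.

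For the upper bounds, use Theorem~\ref{thm:upper} with $\lambda=3$ and
\[
s=\left\lceil\frac{c_lRk^2\log n}{m_1}\right\rceil,\qquad
g=\left\lceil\sqrt{\frac{c_lRk^3\log n}{m_1}}\,\right\rceil,
\]
where $c_l$ is a large constant depending on $l$. Here $R=\Theta(\log(k\log n))$ and $f=O(\log k)$. For large $k$, the assumed range gives $s\le2K$ and $2l\le g\le2K$. The first stage has at most $m_1$ rows. The second has $O(Rg(s+f))$ rows, or $O(R(s^2+g))$ when $l=2$, as claimed.
\end{proof}

\end{document}
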